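# On the convergence of the block Gauss-Seidel method for pseudoconvex functions with unbounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grippo and Sciandrone proved that the limit points of the block Gauss-Seidel (GS) method over a product of closed convex sets are global minimizers when the objective is continuously differentiable, pseudoconvex and has bounded level sets. We ask whether boundedness is needed. First we determine exactly the feasible sets on which it can be omitted, however the subproblem solutions are chosen. It can always be omitted with at most four variables, whereas the coordinate method can have a nonoptimal limit point on a convex $C^\infty$ function of five variables. Then we show that it can be omitted on every feasible set if each block moves to its nearest minimizer, but not if it moves to its minimizer of least norm. Finally, let the objective be bounded below, and quasiconvex with Lipschitz gradient on a uniform neighbourhood of the feasible set. We prove that $N$ iterations with $m$ blocks produce a partial update with squared criticality residual $O(m/N)$. This order is optimal for $N\ge m$, and we find the asymptotically best constant in the unconstrained case.

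## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X=X_1\times\dots\times X_m\subseteq R^n, \tag{1}$$

where $m\ge2$, $f\in C^1(R^n)$, and each $X_i\subseteq R^{n_i}$ is closed and convex. Fixed blocks can be deleted, so we suppose that each $X_i$ has more than one point. Starting from $x^0\in X$, the *block Gauss-Seidel* (GS) *method* chooses, for $i=1,\dots,m$,

$$x_i^{k+1}\in S_i^k:=\operatorname*{Argmin}_{y_i\in X_i} f(x_1^{k+1},\dots,x_{i-1}^{k+1},y_i,x_{i+1}^k,\dots,x_m^k). \tag{2}$$

Any infinite sequence satisfying (2) will be called a *GS sequence*.

Powell [8] found nonconvex functions of three variables for which a GS sequence has noncritical limit points. Grippo and Sciandrone [4] excluded this behaviour in four situations: two blocks, strict pseudoconvexity in the first $m-2$ blocks, proximal updates, and pseudoconvex $f$. Three of these results need no boundedness assumption. The one for pseudoconvex $f$ [4, Proposition 5.3], which extends a theorem of Zadeh [13], requires a compact level set.

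Compactness is also assumed in Tseng's extension to functions that are pseudoconvex in pairs of blocks [12]. Results that avoid it use another restriction, such as nonconstancy on segments within a block [12], unique subproblem solutions [9], or a composite structure with a positive definite Hessian [6]. Bolte and Pauwels [2] showed that a GS sequence for a smooth convex function need not converge, but their limit points are all minimizers. To our knowledge, it has not been determined whether compactness is needed in the pseudoconvex theorem, even for convex $f$.

We prove the following.

(i) Compactness can be omitted for all pseudoconvex $f$ and all GS sequences if and only if the unbounded sets $X_i$ are confined to two adjacent blocks and, possibly, a one-dimensional neighbour on either side. Otherwise there is a convex $C^\infty$ counterexample. For the unconstrained coordinate method, the condition is $n\le4$.

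(ii) On every $X$, compactness can be omitted if $x_i^{k+1}$ is the point of $S_i^k$ nearest to $x_i^k$. Choosing the point of least norm can fail, even for convex $f$ and three blocks.

(iii) If $f$ is bounded below on $X$, and is quasiconvex with Lipschitz gradient on a uniform neighbourhood of $X$, the method satisfies a criticality estimate of optimal order. This holds for every GS sequence, whether or not it has limit points.

For convex functions, Hong, Wang, Razaviyayn and Luo [5] obtained rates without blockwise strong convexity by bounding the change of the gradient in each update. In (iii) we bound the change of its *direction*, for which quasiconvexity is enough.

**Notation.** We write $\nabla_if$ for a partial gradient, $\|\cdot\|$ for the Euclidean norm and $P_C$ for the projection onto $C$. The function $f$ is *pseudoconvex on $X$* if $\nabla f(x)^T(y-x)\ge0$ implies $f(y)\ge f(x)$ for $x,y\in X$. It is then quasiconvex on $X$, that is, its level sets in $X$ are convex [7].

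The *$i$-section* through $x\in X$ consists of the points of $X$ that agree with $x$ outside block $i$. We call $x$ *$i$-optimal* if it minimizes $f$ on this section. As in [4], the partial updates are

$$w(k,i)=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_m^k),\qquad i=0,\dots,m.$$

## 2. Preliminary results

In this section $f$ is pseudoconvex on $X$, and $\{x^k\}$ is a GS sequence with a limit point $\bar x$. By monotonicity, $f(w(k,i))$ decreases to $\bar f:=f(\bar x)$ for each $i$. A point that is optimal for every block is critical, and hence is a global minimizer.

The first two propositions restate the argument of [4, Proposition 5.3] in a form that can be used both forwards and backwards along the sequence.

**Proposition 2.1.** *If $v$ and $w$ are $i$-optimal points of the same $i$-section, then they are optimal for exactly the same blocks.*

*Proof.* Suppose that $w$ is $\ell$-optimal, with $\ell\ne i$, and let $z$ belong to the $\ell$-section through $v$. Then

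$$\nabla f(w)^T(z-w)=\nabla_if(w)^T(v_i-w_i)+\nabla_\ell f(w)^T(z_\ell-w_\ell)\ge0 .$$

Hence $f(z)\ge f(w)=f(v)$, and $v$ is $\ell$-optimal. The converse follows by symmetry. ∎

**Proposition 2.2.** *Let $0\le p\le q\le m$, and suppose that $w(k,j)\to v^j$ along a common subsequence for $j=p,\dots,q$. Then $v^p,\dots,v^q$ are optimal for the same blocks. These include every $\ell\in\{1,\dots,m\}$ with $p\le\ell\le q+1$.*

*Proof.* We have $f\ge\bar f$ on the $j$-section containing $w(k,j-1)$ and $w(k,j)$. Also $f(v^j)=\bar f$. Taking limits shows that $v^j$ is $j$-optimal if $j\ge1$, and $(j+1)$-optimal if $j<m$. Proposition 2.1 now applies to each consecutive pair. ∎

**Proposition 2.3.** *If $\bar x$ is not a global minimizer, then $f(w(k,i))>\bar f$ for all $k$ and $i$.*

*Proof.* Otherwise, for some $k$, all of $w(k,0),\dots,w(k,m)$ have value $\bar f$. Both $w(k,j-1)$ and $w(k,j)$ are then $j$-optimal for every $j$. By Proposition 2.1, $x^k$ is optimal for all blocks, so $\bar f$ is the minimum value. ∎

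Unbounded steps are handled by the usual passage to a recession direction [10, Section 8].

**Proposition 2.4.** *Let $v^k$ and $u^k$ be $w(k,i-1)$ and $w(k,i)$, in either order. Suppose that, along a subsequence, $v^k$ is bounded, $\tau_k:=\|u^k-v^k\|\to\infty$ and $(u^k-v^k)/\tau_k\to e$. Then $e$ vanishes outside block $i$, and*

$$x+\tau e\in X,\qquad f(x+\tau e)\le\max\{f(x),\bar f\}\qquad\text{for all }x\in X,\ \tau\ge0. \tag{3}$$

*Proof.* The first assertion is clear. For large $k$, the point $x+(\tau/\tau_k)(u^k-x)$ lies in $X$, and by quasiconvexity its value is at most $\max\{f(x),f(u^k)\}$. These points converge to $x+\tau e$ along the subsequence. ∎

## 3. Convergence under an assumption on the feasible set

Bounded feasible sets are covered by [4]. Suppose that $X$ is unbounded, and let $a$ and $b$ be the first and last indices for which $X_i$ is unbounded. Set

$$\alpha=\begin{cases}a+1&\text{if }\dim X_a=1,\\ a&\text{otherwise,}\end{cases}\qquad \beta=\begin{cases}b-1&\text{if }\dim X_b=1,\\ b&\text{otherwise.}\end{cases}$$

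The condition described in (i) of the Introduction is

$$\beta\le\alpha+1. \tag{4}$$

**Proposition 3.1.** *Suppose that $f$ is pseudoconvex on $X$ and that (4) holds. Then every limit point of every GS sequence is a global minimizer of Problem (1).*

*Proof.* Suppose that a limit point $\bar x$ is not a global minimizer. We show that it is $\ell$-optimal for all blocks $\ell\le\alpha$ and all blocks $\ell\ge\beta$. By (4) this covers every block, which is a contradiction.

Take a subsequence with $w(k,0)\to\bar x$. Since $X_1,\dots,X_{a-1}$ are compact, we may assume that $w(k,j)\to v^j$ for $j\le a-1$. By Proposition 2.2, $\bar x$ is optimal for blocks $1,\dots,a$.

Now let $\dim X_a=1$ and $a<m$. If $w(k,a)$ is bounded along a further subsequence, Proposition 2.2 with $q=a$ gives optimality for block $a+1$. Otherwise, because $X_a$ lies on a line, we may assume that

$$w(k,a)=w(k,a-1)+\tau_ke,\qquad\tau_k\to\infty,$$

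with a *fixed* unit vector $e$. This vector satisfies (3).

Suppose that $v^{a-1}$ is not $(a+1)$-optimal. Then there is $y\in X_{a+1}$ such that replacing block $a+1$ of $w(k,a-1)$ by $y$ gives a point $z^k$ with $f(z^k)<\bar f$, for large $k$ in the subsequence. The point $z^k+\tau_ke$ lies in the $(a+1)$-section through $w(k,a)$. Therefore, by (3),

$$f(w(k,a+1))\le f(z^k+\tau_ke)\le\bar f,$$

contrary to Proposition 2.3. Thus $v^{a-1}$ is $(a+1)$-optimal, and by Proposition 2.2 so is $\bar x$.

For the remaining blocks, take a subsequence with $w(k,m)\to\bar x$. Since $X_{b+1},\dots,X_m$ are compact, we may assume that $w(k,j)\to v^j$ for $j\ge b$. Hence $\bar x$ is optimal for blocks $b,\dots,m$.

Let $\dim X_b=1$ and $b>1$. If $w(k,b-1)$ is bounded along a further subsequence, apply Proposition 2.2 with $p=b-1$. Otherwise we may assume that $w(k,b-1)=w(k,b)+\tau_ke$, with $\tau_k\to\infty$ and a fixed $e$ satisfying (3). If $v^b$ were not $(b-1)$-optimal, changing block $b-1$ of $w(k,b)$ would give points $z^k$ with $f(z^k)<\bar f$. Then

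$$f(w(k,b-1))\le f(z^k+\tau_ke)\le\bar f,$$

again contrary to Proposition 2.3. Hence $v^b$ and $\bar x$ are $(b-1)$-optimal. ∎

## 4. A counterexample

We now show that (4) is necessary. The example has two terms that become nearly nondifferentiable far from the origin. They take turns in obstructing the middle variable, and this allows the other variables to return periodically to their initial values.

Let $\psi$ be an even $C^\infty$ probability density supported in $[-1,1]$, and define

$$\eta(t)=2\int(t-u)_+\,\psi(u)\,du,\qquad H(s,y)=e^{-s}\eta(e^sy).$$

Both functions are $C^\infty$. We have $\eta(t)=2t_+$ for $|t|\ge1$, and $\eta'(0)=1$.

The function $(\lambda,y)\mapsto2\int(y-\lambda u)_+\psi(u)\,du$ is convex. It is even in $\lambda$, and hence nondecreasing in $\lambda\ge0$. Substituting $\lambda=e^{-s}$ shows that $H$ is convex and that

$$H(s,y)\ge2y_+,\quad\text{with equality if }|y|\ge e^{-s}. \tag{5}$$

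Consider the convex $C^\infty$ function

$$F(s,y,z,y',s')=\tfrac12(1+z)^2+H(s,y-z)+H(s',y'-z). \tag{6}$$

Its minimum value is $0$, attained at $(0,-2,-1,-2,0)$.

**Proposition 4.1.** *The unconstrained coordinate method for $F$ admits a GS sequence with a limit point $(0,-2,\bar z,-2,0)$, where $\bar z\ge1/4$. The sequence lies in*

$$Q=[0,\infty)\times[-2,1]\times[-1,1]\times[-2,1]\times[0,\infty).$$

*It remains a GS sequence if either or both of the pairs $(s,y)$ and $(y',s')$ are treated as single blocks.*

*Proof.* We first examine an update of $z$. Suppose that $0<2\lambda<z<1$, and that

$$s=-\log\lambda,\qquad y=z-\lambda,\qquad y'=-2,\qquad s'\ge0 .$$

At a trial value $\zeta>0$ of the third variable, the corresponding partial derivative of $F$ is

$$1+\zeta-\eta'\big((z-\lambda-\zeta)/\lambda\big).$$

This equals $z-\lambda>0$ at $\zeta=z-\lambda$, and $z-2\lambda-1<0$ at $\zeta=z-2\lambda$. The unique minimizer $z^+$ therefore satisfies

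$$z-2\lambda<z^+<z-\lambda. \tag{7}$$

The same holds when the roles of the two pairs are exchanged.

Let $z_0\in(1/4,1/2]$ and $0<\varepsilon\le1/64$. Perform the following four iterations, reading each row from left to right.

| iteration | $s$ | $y$ | $z$ | $y'$ | $s'$ |
|---|---|---|---|---|---|
| start | $0$ | $-2$ | $z_0$ | $-2$ | $0$ |
| 1 | $-\log\varepsilon$ | $z_0-\varepsilon$ | $z_1$ | $-2$ | $-\log\varepsilon$ |
| 2 | $-\log\varepsilon_1$ | $z_1-\varepsilon_1$ | $z_2$ | $z_2-\varepsilon$ | $-\log\varepsilon$ |
| 3 | $-\log\varepsilon_2$ | $-2$ | $z_3$ | $z_3-\varepsilon$ | $-\log\varepsilon$ |
| 4 | $0$ | $-2$ | $z_4$ | $-2$ | $0$ |

Here $z_1,\dots,z_4$ are the exact minimizers, and

$$\varepsilon_1=z_0-\varepsilon-z_1,\qquad\varepsilon_2=z_1-\varepsilon_1-z_2 .$$

Estimate (7) applies successively with $\lambda=\varepsilon,\varepsilon_1,\varepsilon,\varepsilon$. It gives $0<\varepsilon_2<\varepsilon_1<\varepsilon$ and $z_0-8\varepsilon<z_4<z_0$.

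The other updates are also exact. When $s$ is updated in iterations 2 and 3, the difference $y-z$ equals $\varepsilon_1$ and $\varepsilon_2$ respectively, so the chosen $s$ attains the lower bound in (5). After every remaining update of $s,y,y'$ or $s'$, the only term of (6) containing that variable is zero, which is its least possible value.

In particular, the first $H$-term is zero after each update of $y$, and the second is zero after each update of $s'$. This proves the assertion about pairs.

Start from $z_0=1/2$ and repeat the cycle, using $\varepsilon=2^{-j}/64$ in cycle $j=0,1,\dots$. The total decrease of $z$ is at most $1/4$. All iterates lie in $Q$, and $x^{4j}\to(0,-2,\bar z,-2,0)$ with $\bar z\ge1/4$. ∎

At this limit point $\partial F/\partial z=1+\bar z\neq0$. The example can be placed inside any feasible set that violates (4).

**Proposition 4.2.** *For an unbounded feasible set $X$, the following are equivalent:*

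(i) *condition (4) holds;*

(ii) *for every $C^1$ function pseudoconvex on $X$, all limit points of all GS sequences are global minimizers;*

(iii) *the same holds for every convex $C^\infty$ function on $R^n$ that attains its minimum on $X$.*

*Proof.* Proposition 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Suppose that (4) fails, and choose $\ell$ with $\alpha<\ell<\beta$.

The unbounded closed convex set $X_a$ has a recession direction $e\neq0$. Choose a nondegenerate segment in $X_\alpha$, with direction $d$. If $\alpha=a$, then $\dim X_a\ge2$ and we choose $d$ independent of $e$. In that case $X_a$ contains the half-strip generated by the segment and $e$. Choose $e'$ and $d'$ in blocks $b$ and $\beta$ in the same way, and a segment with direction $h$ in $X_\ell$.

Regard these five independent directions as vectors of $R^n$. After scaling them and choosing a suitable $p\in X$, the injective affine map

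$$E(s,y,z,y',s')=p+se+yd+zh+y'd'+s'e'$$

sends $Q$ into $X$. It has an affine left inverse $\Pi$ whose five components depend only on blocks $a,\alpha,\ell,\beta,b$, respectively.

The function $f=F\circ\Pi$ is convex and $C^\infty$, and attains its minimum value $0$ on $E(Q)$. The image under $E$ of the sequence in Proposition 4.1 is a GS sequence for $f$, because each update is feasible and minimizes $f$ over the whole space of its block. This sequence has a limit point with positive value, so (iii) fails. ∎

Failure of (4) requires $\dim X\ge5$. Thus compactness can be omitted for every decomposition when $n\le4$. For $X=R^n$ with scalar blocks we have $\alpha=2$ and $\beta=n-1$, so it can be omitted if and only if $n\le4$.

## 5. A least-change modification of the GS method

When $f$ is pseudoconvex on $X$, the sets $S_i^k$ are closed and convex. Provided they are nonempty, the following method is therefore uniquely defined.

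**Least-change GS method**

**Data.** $x^0\in X$.

**Step 0.** Let $k=0$.

**Step 1.** For $i=1,\dots,m$, let $x_i^{k+1}=P_{S_i^k}(x_i^k)$.

**Step 2.** Increase $k$ by one and return to Step 1. □

Unlike the proximal method of [4], this method still solves the original subproblems exactly. A rough version of the rule, imposed on only $m-2$ blocks, is already sufficient.

**Proposition 5.1.** *Let $f$ be pseudoconvex on $X$. Suppose that a GS sequence satisfies, for some constant $C$,*

$$\|x_i^{k+1}-x_i^k\|\le C\big(1+\operatorname{dist}(x_i^k,S_i^k)\big)\qquad\text{for all }k\text{ and }i=3,\dots,m. \tag{8}$$

*Then each of its limit points is a global minimizer. In particular, this holds for the least-change GS method.*

*Proof.* Take a subsequence with $w(k,m)\to\bar x$. We claim that, for $i\ge3$, boundedness of $w(k,i)$ along this subsequence implies boundedness of $w(k,i-1)$.

Otherwise, along a further subsequence,

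$$w(k,i-1)=w(k,i)+\tau_ke^k,\qquad\|e^k\|=1,\quad e^k\to e,\quad\tau_k\to\infty .$$

By Proposition 2.4, the point $w(k,i)+\tau_ke$ lies in the $i$-section through $w(k,i)$, and its value is at most $f(w(k,i))$. Its $i$-th block therefore belongs to $S_i^k$. Hence

$$\operatorname{dist}(x_i^k,S_i^k)\le\tau_k\|e^k-e\|=o(\tau_k).$$

This contradicts (8), whose left side is $\tau_k$.

We may thus assume that $w(k,j)$ converges for $j=2,\dots,m$. By Proposition 2.2, $\bar x$ is optimal for blocks $2,\dots,m$. The same proposition with $p=q=0$, applied to a subsequence with $w(k,0)\to\bar x$, gives optimality for block 1. ∎

Condition (8) holds whenever the subproblems actually encountered have unique solutions. The nonuniqueness in Section 4 is therefore unavoidable. However, failure can also occur under a standard selection rule.

**Proposition 5.2.** *There is a three-block problem with a convex $C^\infty$ objective for which choosing the point of least norm in each $S_i^k$ produces a noncritical limit point.*

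*Proof.* Let $(s_k,y_k,z_k,y'_k,s'_k)$, $k\ge0$, denote the whole sequence of Proposition 4.1. Let $D$ and $D'$ be the closed unit discs centred at $(0,1)$ and $(0,-1)$. Define

$$c_0=(1,1),\quad c'_0=(1,-1),\qquad c_{k+1}=P_D(c'_k),\quad c'_{k+1}=P_{D'}(c_{k+1}).$$

These points lie on the two circles. Each projection multiplies the first coordinate by a factor in $(0,1)$. The first coordinates of the $c_k$ are thus strictly decreasing, so $\inf_{l\ne k}\|c_l-c_k\|>0$ for each $k$. The same holds for the $c'_k$. Set

$$X_1=\overline{\operatorname{conv}}\{(s_k,y_k,c_k):k\ge0\},\qquad X_2=R,\qquad X_3=\overline{\operatorname{conv}}\{(y'_k,s'_k,c'_k):k\ge0\},$$

$$f=F(s,y,z,y',s')+\|c-c'\|^2 .$$

We first show that

$$(s,y,c_k)\in X_1\quad\Longrightarrow\quad y=y_k\ \text{ and }\ s\ge s_k. \tag{9}$$

Let $\nu$ be the outer unit normal to $D$ at $c_k$. Then $\nu^T(c_k-c_l)=\|c_k-c_l\|^2/2$ is bounded away from zero for $l\ne k$. Consequently, in convex combinations converging to $(s,y,c_k)$, the weight of the $k$-th generator tends to one. Since the $y_l$ are bounded and the $s_l$ are nonnegative, (9) follows.

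At iteration $k$, the first subproblem is to minimize $H(s,y-z_k)+\|c-c'_k\|^2$ over $X_1\subseteq R^2\times D$. The point $(s_{k+1},y_{k+1},c_{k+1})$ minimizes both terms, so every solution has $c=c_{k+1}$. By (9) and $s_{k+1}\ge0$, this point is the solution of least norm.

The second subproblem has the unique solution $z_{k+1}$, and the third is treated like the first. The method therefore generates the prescribed sequence. Its iterates of index $4j$ are bounded, and $\partial f/\partial z=1+\bar z\ne0$ at their limit points. ∎

## 6. A rate of convergence under quasiconvexity

Without compactness, a GS sequence may have no limit points. We now give an estimate that does not depend on their existence, on (4), or on the choice of minimizers.

**Assumption 1.** *The number $\Delta=f(x^0)-\inf_Xf$ is finite. For some $\rho\in(0,\infty]$, the function $f$ is quasiconvex with $L$-Lipschitz gradient on $\Omega=\{x:\operatorname{dist}(x,X)<\rho\}$, where $L\rho^2>2\Delta$.*

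The last inequality can always be obtained by increasing $L$. We measure criticality by

$$G(x)=L\,\|x-P_X(x-\nabla f(x)/L)\|.$$

This residual vanishes exactly at critical points, and equals $\|\nabla f(x)\|$ when $X=R^n$.

**Proposition 6.1.** *Under Assumption 1, let $v=w(k,i-1)$, $w=w(k,i)$ and $\delta=f(v)-f(w)$. If $\nabla f(w)\ne0$, then*

$$-\nabla f(v)^Tu\le\sqrt{2L\delta}\qquad\text{whenever }\|u\|=1\text{ and }\nabla f(w)^Tu\ge0. \tag{10}$$

*Proof.* If $z\in\Omega$ and $f(z)<f(w)$, quasiconvexity gives $\nabla f(w)^T(z'-w)\le0$ for all $z'$ near $z$. Hence $\nabla f(w)^T(z-w)<0$.

Since $w$ is $i$-optimal, we have $\nabla f(w)^T(v+tu-w)\ge0$ for $0<t<\rho$. It follows that

$$f(w)\le f(v+tu)\le f(v)+t\nabla f(v)^Tu+Lt^2/2 .$$

Thus $-\nabla f(v)^Tu\le\delta/t+Lt/2$. As $\sqrt{2\delta/L}<\rho$, taking the infimum over $t$ gives (10). ∎

**Proposition 6.2.** *Under Assumption 1, let $\hat x^k$ have the smallest gradient norm among $w(k,0),\dots,w(k,m)$. Then*

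$$G(\hat x^k)^2\le18\,mL\,\big(f(x^k)-f(x^{k+1})\big).$$

*Consequently $G(\hat x^k)\to0$, and*

$$\min_{0\le k<N}G(\hat x^k)^2\le\frac{18\,mL\Delta}{N}. \tag{11}$$

*Proof.* Write $w^i=w(k,i)$, $g^i=\nabla f(w^i)$, $\delta_i=f(w^{i-1})-f(w^i)$ and $\delta=\sum_i\delta_i$. Let $\hat x^k=w^j$. We may suppose that $g^j\ne0$. Set $\nu^i=g^i/\|g^i\|$ and $h^i=\|g^j\|\nu^i$. Then $h^j=g^j$, and each $h^i$ is a multiple of $g^i$ by a factor in $(0,1]$.

When $\nu^i\ne\nu^{i-1}$, apply (10) with $u$ in the direction of $\nu^i-\nu^{i-1}$. This gives

$$\tfrac12\|g^{i-1}\|\,\|\nu^i-\nu^{i-1}\|\le\sqrt{2L\delta_i}.$$

Hence $\|h^i-h^{i-1}\|^2\le8L\delta_i$ for every $i$. Put $V_\ell=\sum_i\|h^i_\ell-h^{i-1}_\ell\|$. By the Cauchy-Schwarz inequality,

$$\sum_\ell V_\ell^2\le8mL\delta .$$

For $g\in R^{n_\ell}$ define $r_\ell(g)=L\|w^j_\ell-P_{X_\ell}(w^j_\ell-g/L)\|$. This function is 1-Lipschitz, and $r_\ell(\lambda g)\le r_\ell(g)$ for $0<\lambda\le1$ [1, Theorem 10.9].

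If $\ell\le j$, then $w^j_\ell=w^\ell_\ell$. Optimality of $w^\ell$ gives $r_\ell(h^\ell_\ell)=0$, so $r_\ell(g^j_\ell)\le V_\ell$.

If $\ell>j$, then $w^j_\ell=w^{\ell-1}_\ell$. A projected gradient step of size $1/L$ in block $\ell$ from $w^{\ell-1}$ decreases $f$ by at least $r_\ell(g^{\ell-1}_\ell)^2/(2L)$. Exact minimization does at least as well, so

$$r_\ell(g^j_\ell)\le V_\ell+r_\ell(h^{\ell-1}_\ell)\le V_\ell+\sqrt{2L\delta_\ell}.$$

Since $G(w^j)^2=\sum_\ell r_\ell(g^j_\ell)^2$, we obtain

$$G(w^j)\le\sqrt{8mL\delta}+\sqrt{2L\delta}\le\sqrt{18mL\delta}.$$

Summing the squares over $k$ proves the remaining assertions. ∎

The order of (11) cannot be improved, even for convex quadratics on compact sets. The following example uses a Hessian of the all-ones type, whose effect on cyclic methods was studied by Sun and Ye [11].

**Proposition 6.3.** *For all $N\ge m\ge2$, there is a convex quadratic problem with compact $X$ for which every partial update in the first $N$ iterations satisfies $G^2\ge mL\Delta/(12N)$.*

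*Proof.* Let $c_j=(\cos(2\pi j/m),\sin(2\pi j/m))$ and $d_j=c_j-c_{j-1}$. Let $X_j\subset R^2$ consist of the points at distance at most $2/m$ from the segment $[0,Nd_j]$. Take $x^0=0$ and

$$f(x)=\tfrac12\Big\|c_0+\sum_jx_j\Big\|^2-\sum_jc_j^Tx_j,\qquad L=m .$$

In each of the first $N$ iterations, update $j$ adds $d_j$ to $x_j$ and makes $c_0+\sum_lx_l=c_j$. The partial gradients are then $c_j-c_l$, $l=1,\dots,m$. They have norm at most $2$, so $x-\nabla f(x)/L\in X$ and

$$G^2=\sum_l\|c_j-c_l\|^2=2m.$$

The same holds at $x^0$. Since $c_j^Td_j=2\sin^2(\pi/m)$, we have $\Delta\le\frac12+2+2\pi^2N/m\le23N/m$. Thus $mL\Delta/N\le23m\le12G^2$. ∎

Without constraints we can also identify the best asymptotic constant.

**Proposition 6.4.** *Let $X=R^n$, let Assumption 1 hold, and put $\Delta_N=f(x^0)-f(x^N)$. For $N\ge3$,*

$$\min_{k<N,\ 0\le i\le m}\|\nabla f(w(k,i))\|^2\le\frac{\big(1+\pi\sqrt{2/m}\,\big)^2}{2m\sin^2(\pi/(2m))}\cdot\frac{L\Delta_N}{N-2}. \tag{12}$$

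*As $m,N\to\infty$, the right side is $(2/\pi^2+o(1))\,mL\Delta_N/N$. Convex quadratics attain this asymptotic value when $N/m\to0$.*

*Proof.* Let $\gamma^2$ be the left side of (12); we may suppose that $\gamma>0$. Number the partial updates by $t=0,\dots,Nm$. Let $\nu^t$ be the normalized gradient and $\delta_t$ the decrease in step $t$. Set $q_t=2L\delta_t/\gamma^2$ and $q=\sum_tq_t=2L\Delta_N/\gamma^2$.

Fix $\theta\in(0,1)$, and call step $t$ *large* if $q_t>\theta$. There are at most $q/\theta$ large steps. For any other step, the angle $\varphi_t$ between $\nu^{t-1}$ and $\nu^t$ is acute, since otherwise (10) with $u=-\nu^{t-1}$ would give $q_t\ge1$. Applying (10) to vectors $u$ orthogonal to $\nu^t$ gives $\sin^2\varphi_t\le q_t$. Hence

$$\|\nu^t-\nu^{t-1}\|^2\le\tan^2\varphi_t\le q_t/(1-\theta). \tag{13}$$

If block $j$ is updated at steps $p$ and $p+m$, then $\nu_j^p=\nu_j^{p+m}=0$. The discrete Wirtinger inequality for sequences vanishing at both ends [3] gives

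$$\sum_{t=p+1}^{p+m}\|\nu_j^t-\nu_j^{t-1}\|^2\ge\kappa\sum_{t=p}^{p+m-1}\|\nu_j^t\|^2,\qquad\kappa=4\sin^2\frac{\pi}{2m}. \tag{14}$$

Call $t\in\{m,\dots,(N-1)m\}$ *good* if $(t-m,t+m]$ contains no large step. There are at least $m(N-2-2q/\theta)$ good indices. Sum (14) over all pairs $(j,p)$ for which $(p,p+m]$ contains no large step. Every block of every good $\nu^t$ occurs on the right, so (13) yields

$$\frac q{1-\theta}\ge\kappa m\Big(N-2-\frac{2q}\theta\Big).$$

The minimum of $1/(1-\theta)+2\kappa m/\theta$ over $\theta$ is $(1+\sqrt{2\kappa m})^2$. Therefore $q(1+\sqrt{2\kappa m})^2\ge\kappa m(N-2)$. Since $\kappa m\le\pi^2/m$, this proves (12).

For the last assertion we use equally spaced directions, a familiar slow case for Kaczmarz's method. Take scalar blocks, and set

$$p_j=(\cos(\pi j/m),\sin(\pi j/m)),\qquad r=\sum_jx_jp_j,\qquad f=\tfrac12\|r\|^2 .$$

Since $\sum_jp_jp_j^T=(m/2)I$, we have $L=m/2$ and $\|\nabla f\|^2=2Lf$. Start with $r\ne0$ orthogonal to $p_m$. Update $j$ projects $r$ onto $p_j^\perp$, and so multiplies $f$ by $\cos^2(\pi/m)$. Hence $\Delta_N\le\pi^2Nf(x^0)/m$. For $\pi^2N<m$ it follows that

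$$\gamma^2=2Lf(x^N)\ge\frac2{\pi^2}\Big(1-\frac{\pi^2N}m\Big)\frac{mL\Delta_N}N .\qquad∎$$

## 7. Concluding remarks

The compactness hypothesis in the pseudoconvex theorem of [4] cannot simply be deleted, even for convex $C^\infty$ functions that have minimizers. The proof of Proposition 5.1 shows how failure must occur: some block returns to a bounded region by arbitrarily long steps, although much nearer minimizers are available. The least-change rule excludes such steps on every feasible set.

Sections 3 and 5 concern limit points when they exist, and do not assert their existence. The estimates of Section 6 concern a selected partial update, which need not be $x^k$. We leave open whether, for pseudoconvex $f$, a Lipschitz gradient alone makes every limit point of $\{x^k\}$ optimal.
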